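# The Limits of Variance Adaptation: Linear Rates, Noise Floors and a 1/t Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Balles and Hennig (2018) proved that shrinking each coordinate of a stochastic gradient according to its exact signal-to-noise ratio yields an $O(1/t)$ rate without a step size schedule. Could other shrinkage factors do better? We study monotone, memoryless rules with exact ratios, on quadratics with isotropic Gaussian noise. On nearly diagonal problems, Adam's square-root factor with a small constant step size converges *linearly*, although the noise never vanishes. When every column of the Hessian has enough evenly spread off-diagonal mass, the same factor has a noise floor, even at condition numbers close to one. Finally, once the dimension and the condition number $L/\mu$ exceed an absolute constant, we give one quadratic on which *every* monotone rule applied to the gradient has $\limsup_t t\,\mathbf E[f(\theta_t)-f_*]\ge cLM/\mu^2$, where $M$ is the total noise variance. The original asymptotic guarantee is therefore optimal in this class up to a constant, and it is a factor $L/\mu$ worse than that of scheduled SGD.

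## 1 Introduction

Consider minimizing a $\mu$-strongly convex, $L$-smooth function $f\colon\mathbb R^d\to\mathbb R$ from unbiased stochastic gradients $g$ with element-wise variances $\sigma_i^2$. *Variance adaptation* scales the $i$-th coordinate of the update by a function of the signal-to-noise ratio $s_i=|\nabla f_i|/\sigma_i$. Balles and Hennig (2018) choose this function to minimize the mean squared error of a single update direction. For the direction $g$ this gives the method SVAG,
$$\theta_{t+1,i}=\theta_{t,i}-\alpha\,\frac{s_{t,i}^2}{1+s_{t,i}^2}\,g_{t,i}.$$
For the direction $\operatorname{sign}(g)$ and Gaussian noise it gives the factor $\operatorname{erf}(s/\sqrt2)$. They observe that this is close to the factor $s/\sqrt{1+s^2}$ implicit in Adam.

Their Theorem 1 concerns SVAG with exact factors, $\alpha=1/L$ and $\sum_i\sigma_i^2\le c_v\|\nabla f\|^2+M$. Its proof shows that $e_t=\mathbf E[f(\theta_t)-f_*]$ obeys $e_{t+1}\le e_t-2\mu^2e_t^2/(L(Ce_t+M))$ for a constant $C$. Passing to reciprocals gives
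$$\limsup_{t\to\infty}\;t\,e_t\le\frac{LM}{2\mu^2}.\tag{1}$$
We ask how far (1) can be improved by choosing different factors.

*Notation:* We write $\odot$ for the element-wise product, $\theta^+$ for the iterate after $\theta$, and $\mathbf E_t$ for expectation given the first $t$ steps. Positive constants $c,C$ may change between occurrences.

### 1.1 A Family of Variance-Adapted Methods

**Model Problem.** Let $f(\theta)=\frac12\theta^TQ\theta$ with $Q$ symmetric positive definite, and write $u=Q\theta$ for the gradient. Stochastic gradients are $g=u+\sigma\xi$, with $\sigma>0$ and a fresh $\xi\sim\mathcal N(0,I)$ at every step. Thus $f_*=0$, and (1) holds with $M=d\sigma^2$.

A *rule* is given by a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$. It updates
$$\theta^+=\theta-\gamma\odot z,\qquad\gamma_i=\varphi(|u_i|/\sigma).$$
A *gradient rule* uses $z=g$, and a *sign rule* uses $z=\sigma\operatorname{sign}(g)$. The function $\varphi$ includes the global step size. It may be discontinuous, and it may be tuned to $Q$, $\sigma$ and $\theta_0$.

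The main examples are
$$\varphi_p(s)=\alpha\Big(\frac{s^2}{1+s^2}\Big)^{p/2}.$$
SVAG is the gradient rule with $\varphi_2$. We call three rules *Adam-type*: the sign rules with $\varphi_1$ and with $\alpha\operatorname{erf}(s/\sqrt2)$, and the gradient rule with $\varphi_1$. The first two are the idealizations of Adam in §3.1 of Balles and Hennig (2018).

As in their convergence theorem, the factors are exact and there is no momentum. We make no claim about implementations that estimate the factors.

### 1.2 Overview

Section 2 shows that Adam-type rules are exponentially faster than SVAG on nearly diagonal problems. Section 3 shows that coupling between coordinates destroys their convergence. Section 4 gives the lower bound over all monotone rules that matches (1). The proofs are in the supplementary material.

### 1.3 Related Work

The SVAG factor also appears, together with curvature estimates, in Schaul et al. (2013). Jiang and Xiao (2025) derive related step sizes from one-step optimality. They prove an $O(1/t)$ rate for an exact-moment method with a decaying schedule. Eschenhagen et al. (2026) discuss how well variance adaptation describes Adam and Shampoo. Balles et al. (2020) relate axis-alignment to the speed of sign descent. In our setting, alignment affects whether the method converges at all.

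Information-theoretic lower bounds (Agarwal et al., 2012) do not cover our rules, because exact factors reveal the magnitudes of the true gradient. The closest lower bound we know is that of Nguyen et al. (2019), for scalar step sizes chosen with oracle information. It matches scheduled SGD, with no additional factor $L/\mu$, and it is derived by optimizing each step separately. That approach is unavailable here: by Theorem 1, one-step optimal factors can be exponentially slower than others. Ge et al. (2019) prove lower bounds in limsup form for predetermined schedules.

Stabilization by multiplicative noise is classical (Khasminskii, 2012). Our lower bounds build on Lamperti's (1960) comparison of radial drift with radial variance. Peres et al. (2012) prove transience of controlled random walks using negative powers of Euclidean norms. They also show that favoring the largest coordinate can make a walk recurrent in any dimension. Our steps can degenerate in a similar way, so we use a smoothed $\ell_1$ norm and a potential constructed from the rule itself.

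### 1.4 Rescaling

Substituting $Q=\lambda\tilde Q$ and $\theta=\sigma\tilde\theta/\lambda$ gives a model problem with unit noise and rule $\lambda\varphi$, and $f=(\sigma^2/\lambda)\tilde f$. The proofs therefore take $\sigma=1$ and normalize the diagonal of $Q$.

## 2 Why the Square Root?

Near the minimizer of a one-dimensional problem, an Adam-type rule multiplies $\theta$ by a random number with mean close to one. The logarithm of this number has negative mean, so the noise itself contracts the iterate. The effect holds in expectation and survives weak coupling.

**Theorem 1.** *For each $\beta\ge1$ there is $c_\beta>0$ with the following property. Let $\ell=2+\log d$, and suppose that for some $\lambda>0$ and all $i$,*
$$\lambda\le Q_{ii}\le\beta\lambda,\qquad\sum_{j\ne i}|Q_{ij}|\le c_\beta\lambda/\ell.$$
*Then there is $\alpha_0(Q)>0$ such that every Adam-type rule with $0<\alpha\le\alpha_0$ satisfies, for every $\theta_0$ and $t$,*
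$$\mathbf E f(\theta_t)\le C(Q,\sigma,\theta_0)\exp\Big(-\frac{\alpha^2\lambda^2t}{160\,\ell}\Big).$$
(Proof in §A.1)

Applying the theorem to each coordinate gives linear convergence for every diagonal $Q$. In contrast, Lemma 5 shows that SVAG has $\mathbf Ef(\theta_t)=\Omega(1/t)$ on every model problem, for every $\alpha>0$ and $\theta_0\ne0$. On diagonal problems, the mean-square optimal factor is thus exponentially slower than its own square root.

## 3 Coupled Coordinates

Let $\lambda=\max_iQ_{ii}$, and let $Q^\circ$ be the off-diagonal part of $Q/\lambda$. For $0<\varepsilon\le1$ and $B\ge1$, we call $Q$ *$(\varepsilon,B)$-coupled* if
$$|Q^\circ_{ij}|\le\varepsilon\quad\text{and}\quad\|Q^\circ e_i\|_2\ge\varepsilon\sqrt d/B\qquad\text{for all }i,j,$$
where $e_i$ is the $i$-th basis vector. A small $B$ means that the off-diagonal mass is evenly spread.

On such a problem, *every* gradient rule is called *admissible*. A sign rule is admissible if $\varphi(s)\le c_0s/(Bd\lambda)$ for all $s$, where $c_0$ is an absolute constant fixed in §A.3. This includes the Adam-type sign rules for all sufficiently small $\alpha$.

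**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $1\le p<2$, and let $Q$ be $(\varepsilon,B)$-coupled with $d\varepsilon^p\ge CB^{28}$. Consider an admissible rule for which $\varphi(s)/s^p$ has a positive finite limit as $s\to0$. Then, for every $\theta_0\ne0$,*
$$\mathbf P[\theta_t\to0]=0\qquad\text{and}\qquad\limsup_{t\to\infty}t\,\mathbf Ef(\theta_t)=\infty.$$
*If $p=1$, then $\inf_t\mathbf Ef(\theta_t)>0$.* (Proof in §A.4)

### 3.1 The Role of Diagonal Mass

Balles and Hennig measure axis-alignment by $p_{\rm diag}(Q)=\sum_i|Q_{ii}|/\sum_{i,j}|Q_{ij}|$, which enters their one-step bound for sign descent. The same quantity separates Theorems 1 and 2.

**Corollary 1.** *Let $d\ge2$. Suppose $Q$ has a constant diagonal and off-diagonal entries of equal modulus. There is an absolute constant $c>0$ such that, for all sufficiently small $\alpha$ and every $\theta_0\neq0$, each Adam-type rule*

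- *converges linearly in expectation if $p_{\rm diag}(Q)\ge1-c/(2+\log d)$;*
- *has $\inf_t\mathbf Ef(\theta_t)>0$ if $p_{\rm diag}(Q)\le c$.*

Indeed, if the common modulus is $\varepsilon\lambda$, then $(d-1)\varepsilon=1/p_{\rm diag}-1$. For $\varepsilon>0$ the matrix is $(\varepsilon,2)$-coupled. So the two theorems locate the transition in $d\varepsilon$ up to a factor $O(\log d)$.

The failure does not require ill-conditioning. Take the off-diagonal signs from a symmetric Hadamard matrix and let $\varepsilon=C/d$ with $C$ large. Then the second case applies, while the condition number is $1+O(d^{-1/2})$.

### 3.2 Random Rotations

**Corollary 2.** *Fix $v>0$ and $p\in[1,2)$. Let $Q$ have a uniformly random orthonormal eigenbasis, and fixed eigenvalues in $(0,L]$ whose empirical variance is at least $vL^2$. With probability tending to one as $d\to\infty$, $Q$ satisfies the hypothesis of Theorem 2.* (Proof in §A.4)

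Hence, for each $p\in[1,2)$, the gradient rule $\varphi_p$ fails at every step size on typical rotated problems of high dimension.

## 4 A Lower Bound for All Monotone Rules

A general monotone rule need not resemble any power. It can alternate between plateaus and steep drops on infinitely many scales. Under stronger coupling, this freedom does not help.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $Q$ is $(\varepsilon,B)$-coupled with $d\varepsilon^{72}\ge CB^{236}$, then there is $c(Q)>0$ such that every admissible rule and every $\theta_0\ne0$ satisfy*
$$\limsup_{t\to\infty}t\,\mathbf Ef(\theta_t)\ge c(Q)\,\sigma^2.$$
(Proof in §A.6)

The proof is a dichotomy. If $\varphi(s)\ge Ks^2$ near zero for a large constant $K$, the minimizer repels the iterates. Otherwise there are arbitrarily small scales on which the rule is as slow as SVAG. A stiff block makes the critical $K$ of order $1/L$, and adding flat coordinates then recovers the constant in (1).

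**Theorem 4.** *There are absolute constants $d_0\in\mathbb N$ and $c>0$ with the following property. For $d\ge2d_0$ and $L\ge(d_0+1)\mu$, let*
$$Q=\frac{L}{d_0+1}\big(I_{d_0}+\mathbf 1\mathbf 1^T\big)\;\oplus\;\mu I_{d-d_0},$$
*whose extreme eigenvalues are $\mu$ and $L$. Let $\theta_0$ have no zero coordinate. Then every gradient rule satisfies*
$$\limsup_{t\to\infty}t\,\mathbf Ef(\theta_t)\ge c\,\frac{LM}{\mu^2},\qquad M=d\sigma^2.$$
*The same holds for every sign rule with $\varphi(s)\le cs/L$ for all $s$.* (Proof in §A.6)

For comparison, consider SGD with step sizes $1/(\mu t+L)$. By the classical calculation of Chung (1954), an eigenvalue $\lambda_i$ contributes $\lambda_i\sigma^2/(2\mu(2\lambda_i-\mu))$ to $\lim_t t\,\mathbf Ef(\theta_t)$. The total is at most $M/(2\mu)$. On this problem, replacing the schedule by any gradient rule therefore costs a factor of order at least $L/\mu$, despite the exact signal-to-noise ratios.

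## 5 Conclusion

The guarantee of Balles and Hennig can be improved exponentially on nearly diagonal quadratics with Gaussian noise. In the worst case over high-dimensional, ill-conditioned problems, no monotone factor applied to the gradient improves it by more than a constant.

The absolute constants, including $d_0$, are very large, and we have not optimized the exponents in Theorem 3. The limsup bounds exclude better guarantees valid at all large times, but not rules tuned to a single horizon. We leave open the logarithmic gap in Corollary 1, sign rules with large steps, and momentum.

---

# Supplementary Material

## A Mathematical Details

Throughout, $\sigma=1$.

### A.1 Linear Convergence

*Proof of Theorem 1.* Normalize $\lambda=1$ and assume $\alpha\le1/\beta$. Put
$$b=\max_i\sum_{j\ne i}|Q_{ij}|,\qquad q=1-1/\ell,\qquad n=\lceil\alpha^{-2}\rceil,\qquad V_t=\sum_j|\theta_{t,j}|^q.$$
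Then $q\ge1/2$, $d^{1-q}\le e$ and $n\alpha^2\le2$. With $w_{t,j}=\sum_{i\ne j}Q_{ji}\theta_{t,i}$, the sequence $y_t=\theta_{t,j}$ satisfies
$$y_{t+1}=y_t-k_{t,j}(Q_{jj}y_t+w_{t,j}),\tag{2}$$
where $k_{t,j}=\varphi(|u_{t,j}|)z_{t,j}/u_{t,j}$. If $u_{t,j}=0$, we set $k_{t,j}=\varphi'(0)z_{t,j}$. Dropping indices, all three rules satisfy
$$0\le\mathbf E_tk\le\alpha,\qquad\mathbf E_tk^2\le\alpha^2,\qquad\mathbf E_t|k|^3\le C\alpha^3,\qquad\mathbf E_tk^2\ge\alpha^2/4\ \text{ if }|u|\le1.\tag{3}$$
For the gradient rule this follows from $k=\alpha\operatorname{sign}(u)(u+\xi)/\sqrt{1+u^2}$. For the sign rules it follows from $|k|=\varphi(|u|)/|u|$ and $\mathbf E_tz=\operatorname{erf}(u/\sqrt2)$.

*Step 1: the effect of coupling over $n$ steps.* Fix $j$, and let $y$ solve (2) from any deterministic $y_0$. A star denotes the running maximum of the absolute value. Put $\bar w_j=\|w^*_{n,j}\|_{L^2}$.

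Let $M_t$ be the martingale with $M_0=0$ and increments $-(k-\mathbf E_tk)(Q_{jj}y_t+w_{t,j})$. With $a_t=Q_{jj}\mathbf E_tk\in[0,1]$, we have
$$y_{t+1}-M_{t+1}=(1-a_t)(y_t-M_t)-a_t(M_t+w_{t,j}/Q_{jj}).$$
This is a convex combination, so $y_t^*\le|y_0|+w^*_{t,j}+2M_t^*$. Doob's inequality gives, for $t\le n$,
$$\|y_t^*\|_{L^2}\le|y_0|+\bar w_j+4\alpha\Big(\sum_{s<t}\big(\beta\|y_s^*\|_{L^2}+\bar w_j\big)^2\Big)^{1/2}.$$
Squaring and applying the discrete Gronwall inequality yields
$$\|y_n^*\|_{L^2}\le C_1(|y_0|+\bar w_j),\tag{4}$$
where $C_1$ depends only on $\beta$.

All these moments are finite, and $\sum_j\bar w_j\le b\sum_j\|\theta^*_{n,j}\|_{L^2}$. Take $c_\beta$ small enough that $C_1b\le1/2$. Summing (4) over $j$ then gives
$$\sum_j\|\theta^*_{n,j}\|_{L^2}\le2C_1\|\theta_0\|_1,\qquad\text{hence}\qquad\mathbf EV_t\le2eC_1V_0\quad(t\le n).\tag{5}$$

Let $\Pi_{t,j}=\prod_{s<t}(1-Q_{jj}k_{s,j})$. The remainder $\rho_{t,j}=\theta_{t,j}-\Pi_{t,j}\theta_{0,j}$ solves (2) from zero. By (4), (5) and concavity,
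$$\sum_j\mathbf E|\rho_{n,j}|^q\le d^{1-q}\big(2C_1^2b\|\theta_0\|_1\big)^q\le e(2C_1^2b)^qV_0\le\frac{V_0}{40\ell}.\tag{6}$$
The last step holds for small $c_\beta$, because $(c/\ell)^q\le2\sqrt c/\ell$ for $c\le1$. This fixes $c_\beta$. From now on, constants may depend on $Q$ but not on $\alpha$.

*Step 2: contraction near the minimizer.* For all real $x$,
$$|1-x|^q\le1-qx-\tfrac12q(1-q)x^2+C|x|^3,$$
and the same holds with $q$ replaced by $1$. By (3), for small $\alpha$ we have $\mathbf E|\Pi_{n,j}|\le2$ and
$$\mathbf E_t|1-Q_{jj}k_{t,j}|^q\le1-\frac{\alpha^2}{17\ell}\qquad\text{when }|u_{t,j}|\le1.$$
Splitting on the event $u^*_{n,j}\le1$ and using Hölder's inequality,
$$\mathbf E|\Pi_{n,j}|^q\le e^{-1/(17\ell)}+2\,\mathbf P[u_{n,j}^*>1]^{1-q}.$$
By (5), the probability is at most $C\|\theta_0\|_1^2$. So there is $r_0>0$, independent of $\alpha$, such that the right side is at most $1-1/(20\ell)$ when $\|\theta_0\|_1\le r_0$. Subadditivity of $|\cdot|^q$ and (6) give
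$$\mathbf EV_n\le\Big(1-\frac1{40\ell}\Big)V_0\qquad\text{if }\|\theta_0\|_1\le r_0.\tag{7}$$

*Step 3: return from far away.* Let $U=f$ for the gradient rule and $U=e^{\sqrt{1+f}}-e$ for the sign rules. In both cases $U\ge f$. For every $r\in(0,1]$ there is $c_r\in(0,1]$ with
$$\mathbf E_tU_{t+1}\le\big(1+C\alpha^2-c_r\alpha\,\mathbf 1\{\|\theta_t\|_1\ge r\}\big)U_t.\tag{8}$$

For the gradient rule, expand $f$. The step has second moment $\alpha^2\|u\|_2^2$. The first-order decrease $\sum_j\varphi(|u_j|)u_j^2$ is nonnegative, and it is at least $c_r\alpha f$ when $\|\theta\|_1\ge r$.

For the sign rules, the step has length at most $C\alpha\min(\|\theta\|_1,1)$. Along it, the Hessian of $U$ has norm at most $C(U+e)$. So the Taylor remainder is at most $C\alpha^2U$. The expected first-order decrease is
$$\frac{U+e}{2\sqrt{1+f}}\sum_j\varphi(|u_j|)\,|u_j|\operatorname{erf}(|u_j|/\sqrt2).$$
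This is nonnegative, and it is at least $c_r\alpha U$ when $\|\theta\|_1\ge r$. This proves (8).

*Step 4: combining the potentials.* When $\|\theta\|_1<r$ we have $U\le CrV$. For $\alpha$ small in terms of $r$, (8) therefore gives
$$\mathbf EU_{t+1}\le(1-c_r\alpha/2)\,\mathbf EU_t+Cc_r\alpha r\,\mathbf EV_t.$$
When $\|\theta\|_1>r_0$ we have $V\le CU$. Together with (5) and (7), these facts give
$$\mathbf EU_n\le e^{-c_r/(2\alpha)}U_0+C_2rV_0,\qquad\mathbf EV_n\le\Big(1-\frac1{40\ell}\Big)V_0+C_3U_0,$$
with $C_2,C_3$ independent of $r$ and $\alpha$.

Choose $r$ small, and then $\alpha_0$ small. The expectation of $V+2C_3U$ then contracts by a factor $1-1/(80\ell)$ every $n$ steps, from any starting point. Within a block of $n$ steps, (8) lets $\mathbf EU$ grow by at most a constant factor. Since $f\le U$ and $n\le2/\alpha^2$, the theorem follows. ∎

### A.2 The Norm of a Random Step

We use two published inequalities for log-concave measures. Let $Y$ be a norm of a Gaussian vector, which may be non-centered or degenerate, and let $y>0$.

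- **Borell (1974).** If $\mathbf P[Y\le y]\ge2/3$, then $\mathbf P[Y>xy]\le2^{(1-x)/2}\,\mathbf P[Y>y]$ for $x\ge1$.
- **Latała (1998).** If $\mathbf P[Y\le y]\le2/3$, then $\mathbf P[Y\le xy]\le Cx\,\mathbf P[Y\le y]$ for $0\le x\le1$, with $C$ absolute.

For $\Lambda\ge2$, let $[x]_\Lambda$ denote $x$ clipped to $[1/\Lambda,\Lambda]$. Define
$$G_0(y)=-\int_1^yx^{-5/4}\,dx=4(y^{-1/4}-1),\qquad G_1(y)=-\int_1^yx^{-5/4}[x]_\Lambda^{9/4}\,dx.$$
Then $G_1\le G_0$ and $|G_1|\le\Lambda^{9/4}|G_0|$. On $[1/\Lambda,\Lambda]$ we have $G_1(y)=(1-y^2)/2$.

**Lemma 1.** *There are absolute constants $A\ge1$, $\Lambda\ge2$, $c$ and $C$ with the following property. Let $N$ be a norm, and let $\nu$ be a subgradient of $N$ at $\theta\ne0$. Let $Z$ be a centered random vector that is Gaussian or satisfies $N(Z)\le N(\theta)/2$. Put*
$$Y=\frac{N(\theta+Z)}{N(\theta)},\quad X=\frac{\nu^TZ}{N(\theta)},\quad a^2=\mathbf EX^2,\quad m=\mathbf EY^2-1,\quad\bar m=\min(m,1).$$
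*Then:*

1. *$\mathbf EG_0(Y)^2+\mathbf EG_1(Y)^2\le C\bar m$.*
2. *$\mathbf EG_1(Y)\le-c\bar m$.*
3. *If $m\ge Aa^2$, then $\mathbf EG_0(Y)\le-c\bar m$.*

*Proof.* We have $Y\ge|1+X|$. Hence $\mathbf EY\ge1$, $a^2\le m$ and $\mathbf E(Y-1)^2\le m$.

In the Gaussian case, $\mathbf P[Y\le1/2]\le\mathbf P[X\le-1/2]\le\min(1/2,4a^2)$. Integrating Latała's inequality gives
$$\mathbf E[Y^{-1/2};\,Y<1/2]\le C\min(a^2,1).\tag{9}$$
In the bounded case the left side is zero. For $y\ge1/2$ we have $G_0(y)^2\le C\min((y-1)^2,1)$, and for $y<1/2$ we have $G_0(y)^2\le16y^{-1/2}$. This proves claim 1 for any fixed $\Lambda$.

*Large $m$.* In the Gaussian case, let $y=c\sqrt{1+m}$ with $c$ small. Then $\mathbf P[Y\le y]<2/3$, since otherwise Borell's inequality would give $\mathbf EY^2\le Cy^2<1+m$. Latała's inequality now gives $\mathbf EY^{-1/4}\le Cy^{-1/4}$. So there is an absolute $m_0\ge2$ such that $\mathbf EG_1(Y)\le\mathbf EG_0(Y)\le-2$ whenever $m\ge m_0$. In the bounded case $m\le5/4$, so this range does not occur.

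*The range $m<m_0$.* We first show
$$\mathbf E(Y^2-1)^2\le Cm.\tag{10}$$
Let $y=2\sqrt{1+m_0}$. The event $Y\le y$ contributes at most $(y+1)^2\,\mathbf E(Y-1)^2\le Cm$. Its complement is empty in the bounded case. In the Gaussian case the complement has probability at most $\min(1/4,m)$, so Borell's inequality gives $\mathbf E[Y^4;Y>y]\le Cm$. This proves (10).

Considering separately $y<1/\Lambda$, $y\in[1/\Lambda,\Lambda]$ and $y>\Lambda$ shows that
$$G_1(y)\le\frac{1-y^2}2+\frac{(y^2-1)^2+4y^{-1/2}\mathbf 1\{y<1/2\}}{\Lambda^2}.$$
By (9) and (10), $\mathbf EG_1(Y)\le-m/2+Cm/\Lambda^2$, where $C$ does not depend on $\Lambda$. This proves claim 2 for large $\Lambda$.

For claim 3, put $D=Y-1-X\ge0$. Then
$$Y^2-1-2X\le\Lambda^2\min(D,1)+2X^2+2(Y^2-1)^2/\Lambda^2.$$
Indeed, if $D\le1$, the left side equals $2D+(X+D)^2\le4D+2X^2$. If $D>1$, it is at most $Y^2+X^2$, and either $Y^2\le\Lambda^2$ or $Y^2\le2(Y^2-1)^2/\Lambda^2$. Take expectations, use (10), and fix $\Lambda$ large. This gives
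$$\Lambda^2\,\mathbf E\min(D,1)\ge m/2-2a^2.$$
We also have
$$G_0(Y)\le-X+CX^2-c\min(D,1)+4Y^{-1/2}\mathbf 1\{Y<1/2\}.$$
For $|X|\le1/2$, this follows from Taylor's formula and the bound $G_0'\le-c$ on $[1/2,5/2]$. For $|X|>1/2$, it holds for large $C$ because $G_0(1/2)<1$. Using (9), we obtain $\mathbf EG_0(Y)\le Ca^2-cm$. Claim 3 follows for large $A$. ∎

### A.3 A Norm Adapted to the Coupling

Let $Q$ be $(\varepsilon,B)$-coupled with $\max_iQ_{ii}=1$. Set
$$W=3B\sqrt A,\qquad\delta=\frac{\varepsilon}{4W^2},\qquad c_0=\frac1{12\sqrt A}.$$
We assume $d\varepsilon\ge16W^6$, which follows from the hypothesis of Theorem 2 or of Theorem 3. Define
$$h_j(\theta)=\frac1d\sum_{i\ne j}|\theta_i|,\qquad N_1(\theta)=\sum_j\sqrt{\theta_j^2+h_j(\theta)^2},\qquad S(\theta)=\frac{\|Q^\circ\theta\|_2}{\varepsilon\sqrt d},$$
and let $N=(N_1^2+W^2S^2)^{1/2}$. Both $N_1$ and $N$ are norms. Writing $R=\|\theta\|_1$, we have
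$$R\le N_1\le2R,\qquad S\le R,\qquad R\le N\le2WR,\qquad\|u\|_\infty\le R.$$

Let $\zeta$ be the identity for gradient rules and the sign for sign rules. The true step is $-\gamma\odot\zeta(u+\xi)$. We first study the centered step $Z=-\gamma\odot\zeta(\xi)$ with the same $\gamma$. For an admissible sign rule, both steps have $N$-norm at most $2Wd\,\varphi(R)\le R/2$. So Lemma 1 applies to every admissible rule, and we use its notation.

Call $\theta\ne0$ *balanced* if
$$d\,\varphi(\delta R)\ge20W^{10}\|\gamma\|_2.\tag{11}$$

**Lemma 2.** *For every $\theta\ne0$ we have $m\ge\|\gamma\|_2^2/N(\theta)^2$. If $\theta$ is balanced, then $m\ge Aa^2$ for a suitable subgradient $\nu$.*

*Proof.* Norms without an argument are evaluated at $\theta$. By convexity, $\mathbf EN_1(\theta+Z)^2\ge N_1^2$. The coordinates of $Z$ are independent with variances $\gamma_i^2$, so the column condition gives $\mathbf ES(\theta+Z)^2\ge S^2+\|\gamma\|_2^2/B^2$. Therefore
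$$mN^2\ge\big(\mathbf EN_1(\theta+Z)^2-N_1^2\big)+9A\|\gamma\|_2^2,\tag{12}$$
which proves the first claim.

Take $\nu=(N_1\nu_1+W^2S\nu_2)/N$, where $\nu_1$ and $\nu_2$ are subgradients of $N_1$ and $S$. Then
$$\|\nu\|_\infty\le2+W^2S/N\le2W,\qquad a^2N^2\le\|\nu\|_\infty^2\|\gamma\|_2^2.$$

*Case 1: $S\le R/W^2$.* Here $\|\nu\|_\infty\le3$, and (12) gives $m\ge Aa^2$.

*Case 2: $S>R/W^2$.* We show that many small coordinates receive substantial noise. The vector $w=Q^\circ\theta$ satisfies $\|w\|_\infty\le\varepsilon R$ and $\|w\|_2^2>d\varepsilon^2R^2/W^4$. So at least $3d/(4W^4)$ indices have $|w_j|\ge\varepsilon R/(2W^2)$. At most $d/(4W^4)$ indices have $|\theta_j|>4W^4R/d$. Since $d\varepsilon\ge16W^6$, there is a set $J$ with $|J|\ge d/(2W^4)$ on which
$$|\theta_j|\le4W^4R/d\le\delta R,\qquad|u_j|\ge|w_j|-|\theta_j|\ge\delta R.$$
Put $l_j=(\theta_j^2+h_j^2)^{1/2}>0$. For $j\in J$ we have $h_j\ge R/(2d)$ and $l_j\le5W^4R/d$. Thus
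$$\gamma_j\ge\varphi(\delta R),\qquad h_j/l_j\ge1/(10W^4)\qquad(j\in J).$$

The variable $h_j(\theta+Z)$ is independent of $Z_j$ and has mean at least $h_j$. By Jensen's inequality, the $j$-th term of $N_1(\theta+Z)$ therefore has mean at least $\mathbf E\|(\theta_j+Z_j,h_j)\|_2$.

Decompose this planar vector along $(\theta_j,h_j)$ and perpendicular to it. The parallel component has mean $l_j$. The perpendicular component has modulus $|Z_j|h_j/l_j$. Since $(\mathbf E|Z_j|)^2\ge\gamma_j^2/2$, a second application of Jensen's inequality bounds the mean of the term from below by $\big(l_j^2+\frac12\gamma_j^2h_j^2/l_j^2\big)^{1/2}$.

Sum over $j$ and apply the triangle inequality in $\mathbb R^2$. With (11), this gives
$$\mathbf EN_1(\theta+Z)^2-N_1^2\ge\frac12\Big(\sum_j\frac{\gamma_jh_j}{l_j}\Big)^2\ge\frac{d^2\varphi(\delta R)^2}{800W^{16}}\ge\frac{W^4}2\|\gamma\|_2^2.$$
Since $a^2N^2\le4W^2\|\gamma\|_2^2$, we conclude from (12) that $m\ge W^2a^2/8\ge Aa^2$. ∎

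We now return to the true step.

**Lemma 3.** *There is $K>0$, depending only on $Q,\varepsilon,B$, with the following property. Suppose an admissible rule has $\varphi(s)\ge Ks^2$ for all small $s$. Then, for all sufficiently small $\theta\ne0$, the ratio $Y^+=N(\theta^+)/N(\theta)$ satisfies $\mathbf EG_1(Y^+)\le0$. If $\theta$ is also balanced, then $\mathbf EG_0(Y^+)\le-c\bar m$.*

*Proof.* The law of $u+\xi$ has density $\exp(u^Tx-\|u\|_2^2/2)$ with respect to the law of $\xi$. This density has variance $e^{\|u\|_2^2}-1$. By Cauchy–Schwarz and Lemma 1, for $\|u\|_2\le1$ and $i\in\{0,1\}$,
$$|\mathbf EG_i(Y^+)-\mathbf EG_i(Y)|\le C\|u\|_2\sqrt{\bar m}.$$
By Lemma 2 and equivalence of norms,
$$\sqrt m\ge K\|u\|_\infty^2/N(\theta)\ge c'K\|u\|_2,$$
where $c'$ depends only on $Q,\varepsilon,B$. Taking $K$ large and then $\theta$ small makes $\|u\|_2/\sqrt{\bar m}$ smaller than any given constant. The error above is then at most half of the decrease in Lemma 1. ∎

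### A.4 Repulsion from the Minimizer

In this subsection, constants may depend on the problem, the rule and $\theta_0$.

**Lemma 4.** *Assume the hypotheses of Lemma 3, and let $\theta_0\neq0$. Let $\Psi$ be nonincreasing, with $0\le\Psi(r)\le Cr^{-1/4}$ for all $r>0$ and $\Psi(r)\ge cr^{-1/8}$ for small $r$. Suppose that, for some $r_0>0$,*
$$\mathbf E\Psi(N(\theta^+))\le\Psi(N(\theta))\qquad\text{whenever }0<N(\theta)\le r_0.$$
*Then $\mathbf P[\theta_t\to0]=0$ and $\limsup_tt\,\mathbf Ef(\theta_t)=\infty$.*

*Proof.* For a sign rule, $N(\theta^+)\ge N(\theta)/2$. For a gradient rule, some coordinate of $\theta^+$ is Gaussian with standard deviation $\varphi(\|u\|_\infty)>0$. In both cases the iterates are almost surely nonzero, and
$$\mathbf EN(\theta^+)^{-1/4}\le C\qquad\text{whenever }N(\theta)>r_0.\tag{13}$$

Start $\Psi(N(\theta_t))$ at any time $t_0$, and stop it when $N(\theta_t)>r_0$. The result is a nonnegative supermartingale, so it is almost surely bounded. If $\theta_t\to0$, then for some $t_0$ it is never stopped and tends to infinity. Hence $\mathbf P[\theta_t\to0]=0$.

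Now suppose $\mathbf Ef(\theta_t)=O(1/t)$. By (13) and Markov's inequality,
$$\mathbf E\Psi(N(\theta_T))\le\Psi(N(\theta_0))+C\sum_{t<T}\mathbf P[N(\theta_t)>r_0]=O(\log T).$$
But for large $T$ we have $N(\theta_T)\le C/\sqrt T$ with probability at least $1/2$. So the left side is at least $cT^{1/16}$, a contradiction. ∎

*Proof of Theorem 2.* Since $p<2$, Lemma 3 applies. We show that every small $\theta\ne0$ is balanced. Let $\alpha=\lim_{s\to0}\varphi(s)/s^p$. By the triangle inequality,
$$\|u\|_{2p}\le R\max_i\|Qe_i\|_{2p}\le R(1+d\varepsilon^{2p})^{1/(2p)}.$$
Since $\varepsilon\le1\le d\varepsilon^p$, for small $\theta$ we get
$$\|\gamma\|_2\le\tfrac43\alpha\|u\|_{2p}^p\le\tfrac83\alpha R^p\sqrt{d\varepsilon^p},\qquad d\,\varphi(\delta R)\ge\tfrac23\alpha R^p\,\frac{d\varepsilon^p}{16W^4}.$$
Thus (11) holds once $\sqrt{d\varepsilon^p}\ge1280W^{14}$, which is the hypothesis of the theorem. By Lemma 3, we may apply Lemma 4 with $\Psi(r)=r^{-1/4}$. This proves the first two claims.

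If $p=1$, Lemma 2 bounds $\bar m$ below by a positive constant near zero. Lemma 3 and (13) then give
$$\mathbf EN(\theta^+)^{-1/4}\le(1-c)N(\theta)^{-1/4}+C\qquad\text{for all }\theta\ne0.$$
So $\mathbf EN(\theta_t)^{-1/4}$ is bounded. By Jensen's inequality, $\mathbf EN(\theta_t)^2\ge(\mathbf EN(\theta_t)^{-1/4})^{-8}$ is bounded away from zero. The same then holds for $\mathbf Ef(\theta_t)$. ∎

*Proof of Corollary 2.* Take $L=1$. For a fixed unit vector $x$, both $x^TQx$ and $x^TQ^2x$ are 2-Lipschitz functions of a uniform point on the sphere. Apply concentration on the sphere and a union bound over the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. With probability $1-o(1)$, all these values lie within $C\sqrt{\log d/d}$ of their means, $\operatorname{tr}Q/d$ and $\operatorname{tr}Q^2/d$.

The mean eigenvalue is at least $v$. For large $d$ we therefore have, for all $i\neq j$,
$$|Q_{ij}|\le C\sqrt{\log d/d},\qquad\sum_{k\ne i}Q_{ik}^2=(Q^2)_{ii}-Q_{ii}^2\ge v/2,\qquad v/2\le Q_{ii}\le1.$$
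So $Q$ is coupled with $\varepsilon=C_v\sqrt{\log d/d}$ and $B=C'_v\sqrt{\log d}$. Since $p<2$, we have $d\varepsilon^p/B^{28}\to\infty$. ∎

### A.5 Slow Scales Cannot Be Skipped

**Lemma 5.** *There is an absolute $c>0$ with the following property. On any model problem, consider a gradient rule, or a sign rule with $\varphi(x)\le x/(2\|Q\|)$ for all $x$. Suppose $\varphi(s)\le Ks^2$ for some $K>0$ and one value $0<s<\min(\|u_0\|_2,1/2)$. With $k=K\|Q\|$,*
$$\mathbf Ef(\theta_t)\ge\frac{cs^2}{\|Q\|}\qquad\text{for all }t\le\frac{c}{k(1+dk)s^2}.$$

*Proof.* Let $\tau$ be the first time that $\|u_t\|_2\le s/2$. We claim that for a small absolute constant $\delta_0\le1/8$,
$$\mathbf P[\tau<\infty,\ \|u_\tau\|_2\le2\delta_0s]\le1/4.\tag{14}$$
For sign rules $\|u^+\|_2\ge\|u\|_2/2$, so the event is empty.

For gradient rules, fix a state with $\|u\|_2>s/2$. Put $\hat u=u/\|u\|_2$ and $v=\gamma\odot Q\hat u$. Then $\hat u^Tu^+=\|u\|_2-v^T(u+\xi)$. The event $\|u^+\|_2\le s/2$ has probability at most $2/3$, for the following reasons.

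- If $\|v\|_2\ge s$, the bound on the Gaussian density gives probability at most $1/\sqrt{2\pi}$.
- If $\|v\|_2<s$, the event requires $v^T\xi\ge(1-\|v\|_2)\|u\|_2-s/2>-\|v\|_2/4$. This has probability at most $0.6$.

Latała's inequality now gives
$$\mathbf P[\|u^+\|_2\le2\delta_0s]\le C\delta_0\,\mathbf P[\|u^+\|_2\le s/2].$$
Apply this on each event $\{\tau>t\}$ and sum over $t$. The left side of (14) is then at most $C\delta_0\,\mathbf P[\tau<\infty]$, which proves the claim.

While $\|u_t\|_2\le s$, monotonicity gives $\gamma_i\le Ks^2$. So the increment of $u_t$ has conditional mean of norm at most $ks^3$ and total conditional variance at most $dk^2s^4$.

Run the process from time $\tau$ for at most $T=\delta_0^2/(16k(1+dk)s^2)$ steps, stopping it if $\|u_t\|_2>s$. The accumulated drift is at most $\delta_0s/2$. By Doob's inequality, the martingale part stays below $\delta_0s/2$ with conditional probability at least $3/4$. On that event the process remains within $\delta_0s$ of $u_\tau$, so it is never stopped.

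Together with (14), this shows $\mathbf P[\|u_t\|_2\ge\delta_0s]\ge1/2$ for all $t\le T$. Finally, $f\ge\|u\|_2^2/(2\|Q\|)$. ∎

### A.6 Arbitrary Monotone Rules

**Lemma 6.** *Let $Q$ satisfy the hypothesis of Theorem 3, with $\max_iQ_{ii}=1$, and let $K$ be as in Lemma 3. If an admissible rule has $\varphi(s)\ge Ks^2$ for all small $s$, then $\limsup_tt\,\mathbf Ef(\theta_t)=\infty$ for every $\theta_0\ne0$.*

*Proof.* A state can be unbalanced only at scales where $\varphi$ is steep. We construct a potential that is concave at those scales. Put
$$b_-=\frac{\delta}{2W\Lambda},\qquad b_+=\Lambda,\qquad\omega=\log\frac{b_+}{b_-}=\log\frac{8W^3\Lambda^2}{\varepsilon}.$$
For a large enough absolute $C$, the hypothesis $d\varepsilon^{72}\ge CB^{236}$ implies
$$\sqrt d\ge20W^{10}e^{36\omega}.\tag{15}$$
Since $\varphi>0$ on $(0,\infty)$, we may define
$$\chi(r)=\exp\Big(\frac1{16\omega}\int_{b_-r}^{b_+r}\log\varphi(\min(s,1))\,\frac{ds}s\Big),\qquad\Psi(r)=\int_r^\infty x^{-5/4}\chi(x)\,dx.$$
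The function $\chi$ is nondecreasing, bounded and locally absolutely continuous. For small $r$ it satisfies $\chi(r)\ge\varphi(b_-r)^{1/16}\ge cr^{1/8}$. So $\Psi$ obeys the growth bounds of Lemma 4. For almost every small $r$,
$$\frac{d\log\chi}{d\log r}=\frac1{16\omega}\log\frac{\varphi(b_+r)}{\varphi(b_-r)}.\tag{16}$$

Fix a small $\theta\ne0$ and write $N=N(\theta)$. For $y>0$,
$$\frac{\Psi(Ny)-\Psi(N)}{N^{-1/4}\chi(N)}=-\int_1^yx^{-5/4}\,\frac{\chi(Nx)}{\chi(N)}\,dx.\tag{17}$$
Since $\chi$ is nondecreasing, (17) is at most $G_0(y)$. If $\theta$ is balanced, Lemma 3 gives $\mathbf E\Psi(N(\theta^+))\le\Psi(N)$.

Suppose $\theta$ is not balanced. Then $\|\gamma\|_2\le\sqrt d\,\varphi(R)$ and (15) give
$$\varphi(R)/\varphi(\delta R)\ge e^{36\omega}.$$
For every $r\in[N/\Lambda,N\Lambda]$ we have $b_+r\ge R$ and $b_-r\le\delta R$. So (16) is at least $9/4$ almost everywhere on this interval.

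Consequently, $\chi(Nx)/\chi(N)$ is at least $[x]_\Lambda^{9/4}$ for $x\ge1$ and at most $[x]_\Lambda^{9/4}$ for $x\le1$. Hence (17) is at most $G_1(y)$, and Lemma 3 again gives $\mathbf E\Psi(N(\theta^+))\le\Psi(N)$. Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* Normalize $\max_iQ_{ii}=1$ and take $K$ from Lemma 3. If $\varphi(s)\ge Ks^2$ for all small $s$, Lemma 6 applies.

Otherwise $\varphi(s)\le Ks^2$ along a sequence $s\downarrow0$. Admissible sign rules meet the condition of Lemma 5, because $\|Q\|\le d$. For each $s$ in the sequence, apply that lemma at the largest permitted integer time. These times tend to infinity, so
$$\limsup_tt\,\mathbf Ef(\theta_t)\ge\frac{c}{\|Q\|\,k(1+dk)},\qquad k=K\|Q\|.$$
This bound depends on neither the rule nor $\theta_0$. ∎

*Proof of Theorem 4.* The matrix $Q_0=\frac12(I_{d_0}+\mathbf 1\mathbf 1^T)$ has unit diagonal and is $(\frac12,2)$-coupled. Fix $d_0$ so large that it satisfies the hypothesis of Theorem 3. Its constant $K$ from Lemma 3 is then absolute.

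The first block of $Q$ is $\lambda Q_0$ with $\lambda=2L/(d_0+1)$. This block and each remaining coordinate evolve as separate model problems under the same rule. For small absolute $c$, the bound $\varphi(s)\le cs/L$ makes a sign rule admissible on the first block. It also gives the condition of Lemma 5 on each remaining coordinate.

If $\lambda\varphi(s)\ge Ks^2$ for all small $s$, then Lemma 6 and §1.4 show that the first block alone makes the limsup infinite.

Otherwise $\varphi(s)\le K_0s^2/L$ along a sequence $s\downarrow0$, where $K_0=K(d_0+1)/2$ is absolute. Apply Lemma 5 in dimension one to each remaining coordinate, with $k=K_0\mu/L\le K_0$. For all sufficiently small $s$ in the sequence, each such coordinate contributes at least $cs^2/\mu$ to $\mathbf Ef(\theta_t)$ at the common time
$$t=\Big\lfloor\frac{c}{k(1+k)s^2}\Big\rfloor.$$
There are $d-d_0\ge d/2$ such coordinates. Therefore
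$$\limsup_tt\,\mathbf Ef(\theta_t)\ge\frac{c^2\,d}{2\mu\,k(1+k)}\ge c'\,\frac{Ld}{\mu^2},$$
with $c'$ absolute. Restoring $\sigma$ replaces $d$ by $M=d\sigma^2$. ∎
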